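# THE SYMMETRY OF GENERALIZED HESSIANS OF PROX-REGULAR FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized Hessian of a nonsmooth function is the coderivative of its subgradient mapping. Rockafellar and Zagrodny expressed its symmetry by an inclusion that assumes proto-differentiability and can fail without it. For prox-regular, subdifferentially continuous functions on $\mathbb R^n$, the generalized Hessian is shown here to have a symmetry of its own, with no differentiability assumption. Its graph is involutive, and at a residual set of its points the regular tangent cone contains the graph of a self-adjoint linear relation. The proof rests on a property of the limiting normal cone to an arbitrary closed set. For the same class of functions on a reflexive Banach space, the generalized Hessian is shown to lie within the weak strict derivative of the subgradient mapping, and the Rockafellar-Zagrodny inclusion is obtained under a metric form of proto-differentiability.

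## 1. Introduction

The Hessian of a $C^2$ function is a linear mapping equal to its own adjoint. This property can be checked on the Hessian alone, without going back to the function. In nonsmooth analysis the role of the Hessian is played by the coderivative of the subgradient mapping, which is usually neither linear nor single-valued. We show that it nonetheless obeys a law of the same kind.

Our notation follows [1]. For a closed set $C$ and a point $c\in C$, we write $T_C(c)$ for the tangent cone, $\hat N_C(c)$ for its polar, and $N_C(c)$ for the limiting normal cone. The polar of $N_C(c)$ is the regular tangent cone $\hat T_C(c)$. It consists of the vectors $p$ with $d_C(c'+tp)=o(t)$ as $t\searrow0$ and $c'\to c$ in $C$, where $d_C$ is the distance to $C$ [1, Thm. 6.28].

Let $J(w,z)=(z,-w)$. The derivative, regular coderivative and coderivative of a mapping $S:\mathbb R^n\rightrightarrows\mathbb R^n$ at a point of its graph are given by
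$$\operatorname{gph}DS=T_{\operatorname{gph}S},\qquad \operatorname{gph}\hat D^*S=J^{-1}\hat N_{\operatorname{gph}S},\qquad \operatorname{gph}D^*S=J^{-1}N_{\operatorname{gph}S}.$$
The graph of the strict derivative $D_*S$ consists of the limits of quotients $(\zeta_1^\nu-\zeta_0^\nu)/t^\nu$, where $t^\nu\searrow0$ and $\zeta_0^\nu,\zeta_1^\nu$ tend to the given point within $\operatorname{gph}S$. Mordukhovich's *generalized Hessian* [2] of $f$ at $\bar x$ for $\bar v\in\partial f(\bar x)$ is
$$H=D^*(\partial f)(\bar x\,|\,\bar v).$$

We work with lsc functions $f$ that are prox-regular and subdifferentially continuous at $\bar x$ for $\bar v$, in the sense of Poliquin and Rockafellar [3]. Together, these properties mean that there is $r>0$ with
$$f(x')\ge f(x)+\langle v,x'-x\rangle-\tfrac r2|x'-x|^2 \tag{1.1}$$
for all $x'$ near $\bar x$ and all $(x,v)\in\operatorname{gph}\partial f$ near $(\bar x,\bar v)$. Convex functions, $C^{1+}$ functions and strongly amenable functions all qualify.

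Rockafellar and Zagrodny [4] asked what remains of Hessian symmetry in nonsmooth analysis. For this class they proved that
$$D(\partial f)(\bar x\,|\,\bar v)(w)\subset H(w)\quad\text{for all }w \tag{1.2}$$
when $\partial f$ is proto-differentiable at $\bar x$ for $\bar v$. They also showed that without proto-differentiability, (1.2) can fail even for a convex $C^{1+}$ function on $\mathbb R^2$.

Under strict proto-differentiability, (1.2) becomes an equation between linear relations; see Hang and Sarabi [5] and Gfrerer [6]. With no such assumption, Gfrerer and Outrata [7] showed that the limits of the tangent spaces to $\operatorname{gph}\partial f$ are self-adjoint and lie in the graphs of both $H$ and $D_*(\partial f)(\bar x\,|\,\bar v)$. For $f$ of class $C^{1+}$, the values of these two mappings have the same convex hulls, generated by the compact set $\overline\nabla{}^2f(\bar x)$ of symmetric matrices that are limits of nearby Hessians [1, Thm. 13.52].

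In general these results describe only a part of $H$, or its convexification. For $f(x)=\frac12x|x|$ at the origin, an example from [4], one has
$$\operatorname{gph}H=\{(w,z)\mid |z|\le w\}\cup\{(w,z)\mid |z|=-w\}. \tag{1.3}$$
The graphical derivative and the limiting tangent spaces account only for the lines $z=\pm w$. Our main result concerns the whole of $H$.

**Theorem 1.1.** *Let the lsc function $f:\mathbb R^n\to\overline{\mathbb R}$ be prox-regular and subdifferentially continuous at $\bar x$ for $\bar v$, and let $H=D^*(\partial f)(\bar x\,|\,\bar v)$.*

(a) *At every $(w,z)\in\operatorname{gph}H$, the mapping $\hat D^*H(w\,|\,z)$ is symmetric, and*
$$\hat D^*H(w\,|\,z)(u)\subset DH(w\,|\,z)(u)\quad\text{for all }u. \tag{1.4}$$

(b) *For all $(w,z)$ in a residual, hence dense, subset of $\operatorname{gph}H$, the mapping $D^*H(w\,|\,z)$ is symmetric as well, and there is a Lagrangian subspace $L$ with*
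$$(w,z)\in L\subset\hat T_{\operatorname{gph}H}(w,z).$$

Here a mapping $S$ is *symmetric* if $\langle q,u'\rangle=\langle q',u\rangle$ whenever $q\in S(u)$ and $q'\in S(u')$. Equivalently, the symplectic form $\omega(\xi,\zeta)=\langle J\xi,\zeta\rangle$ vanishes on pairs of points of $\operatorname{gph}S$. A subspace $L$ is *Lagrangian* if $JL=L^\perp$, that is, if it is the graph of a self-adjoint linear relation.

When $H$ is a matrix, each assertion of the theorem says exactly that this matrix is symmetric. In general the assertions are special to $H$ and need not hold for $\partial f$ itself. For $f(x)=\frac12x|x|$, both parts of (a) fail at the origin if $H$ is replaced by $\partial f$. The origin in (1.3) also shows that (b) cannot be claimed at every point.

Inclusion (1.4) implies that $\operatorname{gph}H$ is involutive in the sense of Kashiwara and Schapira [8, Def. 6.5.1]. Their definition asks for (1.4) only for normals that annihilate the graph of the strict derivative. Their involutivity theorem for microsupports, which Vichery [9] brought into nonsmooth analysis, concerns a first-order object analogous to $\partial f$. Theorem 1.1 concerns the second-order object, and its proof uses no sheaf theory. It has the following consequence, parallel to Gabber's theorem on characteristic varieties [10].

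**Corollary 1.2.** *In the setting of Theorem 1.1, let $\Phi$ and $\Psi$ be $C^1$ functions on an open set $U\subset\mathbb R^n\times\mathbb R^n$ that vanish on $U\cap\operatorname{gph}H$. Then their Poisson bracket*
$$\langle\nabla_w\Phi,\nabla_z\Psi\rangle-\langle\nabla_z\Phi,\nabla_w\Psi\rangle$$
*vanishes there too. If $\Phi$ is $C^2$, a trajectory of $\dot w=\nabla_z\Phi$, $\dot z=-\nabla_w\Phi$ in $U$ that meets $\operatorname{gph}H$ is contained in $\operatorname{gph}H$.*

**Proof.** The vectors $\pm\nabla\Phi$ are regular normals to $\operatorname{gph}H$, so $\pm(\nabla_z\Phi,-\nabla_w\Phi)\in\operatorname{gph}\hat D^*H$, and likewise for $\Psi$. The symmetry of $\hat D^*H$ gives the first claim. By (1.4) these vectors are tangent to $\operatorname{gph}H$, and Nagumo's invariance theorem gives the second. □

Thus identities satisfied by a generalized Hessian generate invariances of it. For instance, if $M$ is a matrix with $\langle z,Mw\rangle=0$ on $\operatorname{gph}H$, then $H(e^{sM}w)=e^{-sM^*}H(w)$ for all $s$ and $w$.

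For functions with Lipschitzian gradient, the theorem can be sharpened and put in terms of matrices.

**Theorem 1.3.** *Let $f$ be $C^{1+}$ around $\bar x\in\mathbb R^n$, and let $H=D^*(\nabla f)(\bar x)$. For every $(w,z)\in\operatorname{gph}H$ there is a symmetric matrix $A\in\operatorname{con}\overline\nabla{}^2f(\bar x)$ with*
$$z=Aw,\qquad \hat D^*H(w\,|\,z)(u)\subset\{Au\}\ \text{ for all }u. \tag{1.5}$$
*For $(w,z)$ in a residual subset of $\operatorname{gph}H$, it can be chosen so that also*
$$\operatorname{dist}\big(z'+Au,\,H(w'+u)\big)=o(|u|) \tag{1.6}$$
*as $u\to0$ and $(w',z')\to(w,z)$ in $\operatorname{gph}H$.*

One consequence is Rayleigh's principle for $H$. Suppose $\langle z,w\rangle/|w|^2$ has a local extremum relative to $\operatorname{gph}H$ at a point $(w,z)$ with $w\ne0$, with value $\lambda$. Then one of $\pm(z-2\lambda w,w)$ is a regular normal. By (1.5), $z-2\lambda w=-Aw=-z$, so $z=\lambda w$.

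Our last result returns to the comparison of $H$ with the derivatives of $\partial f$, now on a reflexive Banach space $X$. There, regular normals and subgradients are meant in the Fréchet sense. Their limiting versions use weak sequential limits along norm-convergent base points, as in [2]. Weak limits of the quotients are also admitted in $D_*$. The derivative $D$ is defined by norm limits. *Proto-differentiability* means that each point of $T=\operatorname{gph}D(\partial f)(\bar x\,|\,\bar v)$ is a norm limit, as $t\searrow0$, of points of
$$\Gamma_t=t^{-1}\big[\operatorname{gph}\partial f-(\bar x,\bar v)\big].$$

**Theorem 1.4.** *Let $X$ be a reflexive Banach space, and let the lsc function $f:X\to\overline{\mathbb R}$ be prox-regular and subdifferentially continuous at $\bar x$ for $\bar v$.*

(a) *One has $D^*(\partial f)(\bar x\,|\,\bar v)(w)\subset D_*(\partial f)(\bar x\,|\,\bar v)(w)$ for all $w$.*

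(b) *The inclusion (1.2) holds if $\partial f$ is proto-differentiable at $\bar x$ for $\bar v$ and, for some $\gamma>0$,*
$$d_T(\zeta)\le\gamma\liminf_{t\searrow0}d_{\Gamma_t}(\zeta)\quad\text{for all }\zeta\in X\times X^*. \tag{1.7}$$

In finite dimensions (1.7) is automatic, so (b) contains the theorem of [4]. In any reflexive space, the hypotheses of (b) hold for convex functions that are twice epi-differentiable in the sense of Mosco (Proposition 4.3). The argument in [4] relies on a Lipschitzian parameterization of $\operatorname{gph}\partial f$ and on Rademacher's theorem. Our proof of Theorem 1.4 uses neither.

Section 2 establishes the fact about arbitrary closed sets on which Theorem 1.1 depends. Theorems 1.1 and 1.3 are proved in Section 3, and Theorem 1.4 in Section 4.

## 2. Normals to a Normal Cone

Fix a closed set $C\subset\mathbb R^d$ and a point $\bar c\in C$, and write $N=N_C(\bar c)$. If $C$ is convex, the normals to $N$ are tangents to $C$, by polarity. For complex analytic sets there is a related duality due to Lê and Teissier [11]. To get a counterpart for all closed sets, we magnify $C$ around moving centers, as in Furstenberg's construction of microsets [12].

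**Definition 2.1.** *A blow-up of $C$ at $\bar c$ is a limit, in the sense of set convergence, of sets $(C-c^\nu)/t^\nu$ with $c^\nu\to\bar c$ in $C$ and $t^\nu\searrow0$. For $y\in\mathbb R^d$, let $\mathcal B(y)$ be the family of blow-ups on which $\langle y,\cdot\rangle\le0$. The contact set of $B\in\mathcal B(y)$ is $Z=B\cap y^\perp$.*

The closed sets containing $0$ form a compact metrizable space under set convergence [1, Chap. 4]. By diagonalization, the blow-ups form a closed subset of that space. If $B$ is a blow-up and $b\in B$, then $B-b$ is a blow-up too, as one sees by moving the centers. In particular,
$$B-b\in\mathcal B(y)\quad\text{when }B\in\mathcal B(y)\text{ and }b\in Z. \tag{2.1}$$

**Theorem 2.2.** *For every $y\in N$, the family $\mathcal B(y)$ is nonempty, and the contact set of each of its members satisfies*
$$Z+\hat N_N(y)\subset Z. \tag{2.2}$$
*For all $y$ in a residual subset of $N$, these contact sets also satisfy*
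$$Z+N_N(y)\subset Z. \tag{2.3}$$

The link between $Z$ and $N$ is that normals to the first are tangents to the second.

**Lemma 2.3.** *Let $y\in N$, and let $B\in\mathcal B(y)$ have contact set $Z$. If $b$ is a point of $Z$ nearest to $u\in\mathbb R^d$, then $u-b\in T_N(y)$.*

**Proof.** Every normal to a limit of closed sets is a limit of normals to those sets at nearby points [4, Lemma 2.6]. Hence $N_B(b')\subset N$ for all $b'\in B$.

After replacing $u$ by $\frac12(u+b)$, we may assume that $b$ is the only nearest point. For $\varepsilon>0$, let $b_\varepsilon$ maximize $\langle y,\cdot\rangle-\frac\varepsilon2|\cdot-u|^2$ over $B$. Comparison with $b$ gives
$$-\langle y,b_\varepsilon\rangle+\tfrac\varepsilon2|b_\varepsilon-u|^2\le\tfrac\varepsilon2|b-u|^2 .$$
Both terms on the left are nonnegative. So $b_\varepsilon$ stays bounded as $\varepsilon\searrow0$, and every cluster point lies in $Z$ and is no farther from $u$ than $b$ is. Thus $b_\varepsilon\to b$. By optimality,
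$$y+\varepsilon(u-b_\varepsilon)\in\hat N_B(b_\varepsilon)\subset N,$$
and the claim follows. □

**Proof of Theorem 2.2.** Given $y\in N$, take $y^\nu\in\hat N_C(c^\nu)$ with $(c^\nu,y^\nu)\to(\bar c,y)$. Choose $t^\nu\searrow0$ so that
$$\langle y^\nu,c-c^\nu\rangle\le|c-c^\nu|/\nu\quad\text{for }c\in C\text{ with }|c-c^\nu|\le\nu t^\nu .$$
Any cluster point of the sets $(C-c^\nu)/t^\nu$ then belongs to $\mathcal B(y)$.

Now let $B\in\mathcal B(y)$, $b_0\in Z$ and $p\in\hat N_N(y)$. Put $\theta(s)=d_Z(b_0+sp)^2$. If $b$ is a point of $Z$ nearest to $u=b_0+sp$, Lemma 2.3 gives $\langle p,u-b\rangle\le0$. Therefore
$$\theta(s+h)\le|u+hp-b|^2\le\theta(s)+h^2|p|^2\quad\text{for }h>0 .$$
Since $\theta(0)=0$, taking $m$ steps of length $1/m$ yields $\theta(1)\le|p|^2/m$ for every $m$. Hence $b_0+p\in Z$, which proves (2.2).

The mapping $y\mapsto\mathcal B(y)$ on $N$ has closed graph and nonempty values in a compact metrizable space. By Fort's theorem [13], such a mapping is inner semicontinuous at all points of a residual set. Let $y$ be one of these points, and let $B\in\mathcal B(y)$, $b\in Z$ and $p\in N_N(y)$.

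Take $y^\nu\to y$ in $N$ and $p^\nu\to p$ with $p^\nu\in\hat N_N(y^\nu)$. By (2.1) and inner semicontinuity, there are $B^\nu\in\mathcal B(y^\nu)$ with $B^\nu\to B-b$. Applying (2.2) at the point $0$ of the contact set of $B^\nu$, we get $p^\nu\in B^\nu$ and $\langle y^\nu,p^\nu\rangle=0$. In the limit, $p\in B-b$ and $\langle y,p\rangle=0$. This says that $b+p\in Z$. □

## 3. Symmetry of the Generalized Hessian

The fact that $\partial f$ comes from a function will enter the proof of Theorem 1.1 only through a bound on the symplectic area of polygons. The preparations below, through Lemma 3.1, are valid in a reflexive Banach space as well, with $|(x,v)|^2=|x|^2+|v|^2$.

By a translation and the subtraction of an affine function, we may assume that $\bar x=0$, $\bar v=0$ and $f(0)=0$. Fix $\rho>0$ so that (1.1) holds for $|x'|\le2\rho$ and all $(x,v)$ in
$$G=\{\zeta\in\operatorname{gph}\partial f\mid|\zeta|\le\rho\}.$$
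The set $G$ is closed. Indeed, (1.1) passes to any limit $(x,v)$ of points of $G$ because $f$ is lsc, and it then makes $v$ a regular subgradient at $x$. It also follows from (1.1) that $(x,v)\mapsto f(x)$ is continuous on $G$, and that
$$\langle v'-v,x'-x\rangle\ge-r|x'-x|^2\quad\text{for }(x,v),(x',v')\in G. \tag{3.1}$$

**Lemma 3.1.** *Let $B$ be a set each of whose points is a limit of points of $(G-\zeta^\nu)/t^\nu$, for fixed sequences $\zeta^\nu\in G$ and $t^\nu>0$. Let $\kappa=r+1$. For any points $\zeta_0,\dots,\zeta_m=\zeta_0$ of $B$,*
$$\Big|\sum_{i=0}^{m-1}\omega(\zeta_i,\zeta_{i+1})\Big|\le\kappa\sum_{i=0}^{m-1}|\zeta_{i+1}-\zeta_i|^2. \tag{3.2}$$
*The terms on the right for which the segment $[\zeta_i,\zeta_{i+1}]$ lies in $B$ can be omitted.*

**Proof.** Suppose first that the points $\zeta_i=(x_i,v_i)$ lie in $G$. Then
$$\sum\omega(\zeta_i,\zeta_{i+1})=2\sum\langle v_i,x_{i+1}-x_i\rangle+\sum\langle v_{i+1}-v_i,x_{i+1}-x_i\rangle .$$
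Summing (1.1) around the cycle bounds the first term on the right by $r\sum|x_{i+1}-x_i|^2$. This gives (3.2) without the absolute value, and reversing the cycle gives the other sign.

Both sides of (3.2) are invariant under translation, homogeneous of degree two, and continuous. So the inequality passes to $B$.

Finally, dividing an edge that lies in $B$ into $k$ equal parts leaves the left side unchanged and divides the corresponding term on the right by $k$. Let $k\to\infty$. □

**Proof of Theorem 1.1.** Let $N=N_G(0)$ and $K=\operatorname{gph}H=J^{-1}N$. Fix $\xi=(w,z)\in K$ and put $y=J\xi$. Since $J$ is orthogonal and $J^2=-I$,
$$\operatorname{gph}\hat D^*H(w\,|\,z)=-\hat N_N(y),\qquad \operatorname{gph}D^*H(w\,|\,z)=-N_N(y),\qquad T_K(\xi)=J^{-1}T_N(y). \tag{3.3}$$

Apply Theorem 2.2 to $C=G$ at $0$, and choose $B\in\mathcal B(y)$ with contact set $Z$. If $y$ lies in the residual set of that theorem, let $P=N_N(y)$. Otherwise let $P=\hat N_N(y)$. In both cases $P$ is a cone containing $\hat N_N(y)$, and $Z+P\subset Z$. In particular, $P\subset Z$.

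Take $p\in P$ and $b\in Z$. For $s>0$, the parallelogram with vertices $0,\ sp,\ b+sp,\ b$ has its two sides parallel to $p$ inside $Z$. Lemma 3.1 therefore gives
$$2s\,|\omega(p,b)|\le2\kappa|b|^2 .$$
Letting $s\to\infty$, we obtain
$$\omega(p,b)=0\quad\text{for all }p\in P,\ b\in Z. \tag{3.4}$$

Because $P\subset Z$, the form $\omega$ vanishes on $P\times P$. By (3.3), this proves the symmetry assertions in (a) and (b).

Next, (3.4) says that $Jp\perp Z$. Hence $0$ is the point of $Z$ nearest to $-Jp$, and Lemma 2.3 gives $-Jp\in T_N(y)$. Thus $-P\subset T_K(\xi)$, which yields (1.4).

Lastly, $\omega(\xi,p)=\langle y,p\rangle=0$ for $p\in P$. So $\omega$ vanishes on the subspace spanned by $P$ and $\xi$, and this subspace is contained in a Lagrangian subspace $L$. For $y$ in the residual set,
$$N_K(\xi)=J^{-1}P\subset J^{-1}L=L^\perp .$$
Taking polars gives $L\subset\hat T_K(\xi)$. □

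The proof applies to every closed set $G$ that satisfies (3.2) for some $\kappa$. That property is preserved by the linear symplectic changes of variables used in [4].

**Proof of Theorem 1.3.** Keep the notation of the preceding proof, and let $Y$ be the span of $P$. We claim that there is $A\in\operatorname{con}\overline\nabla{}^2f(0)$ with
$$Aw=z,\qquad Y\subset\operatorname{gph}A. \tag{3.5}$$

From $Z+P\subset Z$ we have $\operatorname{con}P\subset Z$. Take $p_0$ in the relative interior of $\operatorname{con}P$. The sets $B-\nu p_0$ belong to $\mathcal B(y)$ by (2.1), and any cluster point of them contains $Y$. So we may assume that $Y\subset Z$.

By the Arzelà-Ascoli theorem, $B$ is the graph of a Lipschitzian mapping $F$, which is a locally uniform limit of mappings
$$x\mapsto\big[\nabla f(x^\nu+t^\nu x)-\nabla f(x^\nu)\big]/t^\nu,\qquad x^\nu\to0,\quad t^\nu\searrow0 .$$
Hence $Y=\{(e,Me)\mid e\in E\}$ for a subspace $E\subset\mathbb R^n$ and a matrix $M$. Put
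$$R(x)=F(x)-Mx,\qquad g(x)=\langle w,F(x)\rangle-\langle z,x\rangle .$$
We have $g\ge0$ because $B\in\mathcal B(y)$. Both $R$ and $g$ are Lipschitzian and vanish on $E$, so $|R|+g\le c\,d_E$ for some $c$.

Take a smooth probability density supported in the unit ball. Stretch it by a factor $\lambda\ge1$ along $E$, and renormalize it to get a probability density $\psi_\lambda$. Then $d_E\le1$ on its support, and $\|\partial_e\psi_\lambda\|_{L^1}=O(1/\lambda)$ for each $e\in E$.

Let $A_\lambda(x)=\nabla(F*\psi_\lambda)(x)$. This matrix is a limit of averages of Hessians of $f$ at points tending to $0$. It therefore lies in $\operatorname{con}\overline\nabla{}^2f(0)$, and in particular it is symmetric. Moreover,
$$A_\lambda(x)w-z=\nabla(g*\psi_\lambda)(x),$$
and for $e\in E$,
$$A_\lambda(x)e-Me=(R*\partial_e\psi_\lambda)(x)=O\big((1+|x|)/\lambda\big).$$

Let $x_\lambda$ minimize $g*\psi_\lambda+|\cdot|^2/\lambda$. Since $g*\psi_\lambda\ge0$ and $(g*\psi_\lambda)(0)\le c$, we have $|x_\lambda|\le\sqrt{c\lambda}$. As $\lambda\to\infty$, it follows that
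$$A_\lambda(x_\lambda)w-z=-2x_\lambda/\lambda\to0,\qquad A_\lambda(x_\lambda)e\to Me\ \text{ for }e\in E .$$
Any cluster point $A$ of the matrices $A_\lambda(x_\lambda)$ satisfies (3.5). By (3.3), this proves (1.5).

At a point of the residual set, (3.5) allows us to take $L=\operatorname{gph}A$ in the proof of Theorem 1.1. Then
$$t^{-1}d_K\big(\xi'+t(u,Au)\big)\to0\quad\text{as }t\searrow0\text{ and }\xi'\to\xi\text{ in }K .$$
These quotients are equi-Lipschitzian in $u$, so the convergence is uniform for $|u|=1$.

Let $\ell$ be a Lipschitz constant for $\nabla f$ near $0$. The scalarization formula $H(w)=\partial\langle w,\nabla f\rangle(0)$ and the sum rule [1, 9.24 and 10.10] give $H(w_1)\subset H(w_2)+\ell|w_1-w_2|\mathbb B$, where $\mathbb B$ is the unit ball. Hence $\operatorname{dist}(z_1,H(w_1))\le(1+\ell)\,d_K(w_1,z_1)$ for all $(w_1,z_1)$, and (1.6) follows. □

The conclusion (1.6) is infinitesimal. We do not know whether, for a dense set of pairs $(w,z)$, the matrix $A$ can be chosen with $Aw'\in H(w')$ for all $w'$ near $w$.

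## 4. The Two Inclusions in Reflexive Spaces

We keep the normalization and the set $G$ of Section 3. Theorem 1.4 is unaffected by passing to an equivalent norm. By Troyanski's renorming theorem, we may therefore assume that the squared norms of $X$ and $X^*$ are Fréchet differentiable. Let $j$ be the gradient of $\frac12|\cdot|^2$ on $X$, so that $\langle j(h),h\rangle=|h|^2$ and $|j(h)|=|h|$.

We use the Borwein-Preiss principle [14] in the following form. Let $\varphi$ be a proper lsc function, bounded below, on a Banach space with Fréchet smooth norm, and let $\theta>0$. Then there is a point at which $\varphi<\inf\varphi+\theta$ and $\varphi$ has a regular subgradient of norm less than $\theta$.

The first lemma takes the place of Minty's parameterization. Its part (b) is a local version of the approximate surjectivity studied by Simons and Wang [15]. The second lemma is a version of the positivity of coderivatives of maximal monotone mappings, due in finite dimensions to Poliquin and Rockafellar [16]. In this section $c$ denotes constants that depend only on $r$.

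**Lemma 4.1.** (a) *If $\eta=\zeta+(h,\,e-4rj(h))$ and $\zeta'$ both belong to $t^{-1}G$ for some $t>0$, then $|\eta-\zeta|\le c(|\zeta-\zeta'|+|e|)$.*

(b) *For all sufficiently small $\zeta\in X\times X^*$ and $\theta>0$, the set $G$ contains a point $\zeta+(h,\,e-4rj(h))$ with $|e|<\theta$.*

**Proof.** (a) Write $\zeta-\zeta'=(x_0,v_0)$. Inequality (3.1) holds also on $t^{-1}G$, and it gives
$$\langle v_0+e-4rj(h),\,x_0+h\rangle\ge-2r|x_0|^2-2r|h|^2 .$$
Hence
$$2r|h|^2\le|v_0+e|\,(|x_0|+|h|)+4r|x_0||h|+2r|x_0|^2 .$$
This implies $|h|\le c(|x_0|+|v_0|+|e|)$, and the claim follows.

(b) Let $\zeta=(x,v)$. On the ball $|x'|\le\rho$, consider
$$\varphi(x')=f(x')-\langle v,x'\rangle+2r|x'-x|^2 .$$
By (1.1), $\varphi(x')\ge\frac r2|x'|^2-|v||x'|-2r|x|^2$, while $\varphi(0)=2r|x|^2$. The point $x'$ supplied by the variational principle therefore tends to $0$ with $\zeta$ and $\theta$. In particular it is interior to the ball. With $h=x'-x$, we get $v+e-4rj(h)\in\partial f(x')$ for some $e$ with $|e|<\theta$. The resulting pair is small, so it lies in $G$. □

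**Lemma 4.2.** *If $\zeta\in G$ is sufficiently small and $(a,b)\in\hat N_G(\zeta)$, then $\langle a,b\rangle\le2r|b|^2$.*

**Proof.** For small $s>0$, apply Lemma 4.1(b) to the point $\zeta+s(b,a)$ with $\theta=s^2$. We get a point $\zeta+(sb+h,\,sa+q)$ of $G$ with $q=e-4rj(h)$ and $|e|<s^2$. By Lemma 4.1(a), $|h|+|q|=O(s)$. Thus $\langle q,h\rangle=-4r|h|^2+o(s^2)$.

Because $(a,b)$ is a regular normal,
$$2s\langle a,b\rangle+\langle a,h\rangle+\langle q,b\rangle\le o(s).$$
Consequently,
$$\langle sa+q,\,sb+h\rangle\le-s^2\langle a,b\rangle-4r|h|^2+o(s^2).$$
By (3.1), the left side is at least $-2rs^2|b|^2-2r|h|^2$. Hence $s^2\langle a,b\rangle\le2rs^2|b|^2+o(s^2)$, and we let $s\searrow0$. □

**Proof of Theorem 1.4(a).** Suppose first that $\xi=(w,z)$ has $J\xi\in\hat N_G(0)$, and let $\varepsilon>0$. We show that for all small $t>0$ there are $\zeta,\zeta'\in\operatorname{gph}\partial f$ with
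$$|\zeta|\le\varepsilon,\qquad|\zeta'-\zeta-t\xi|\le c\,\varepsilon t. \tag{4.1}$$
The method is a doubling of variables, as in the theory of viscosity solutions.

Choose a positive $\delta<\min\{\varepsilon,\rho\}$ so small that, for $\zeta\in G$ with $|\zeta|\le\delta$, Lemma 4.2 applies and $\omega(\xi,\zeta)\le\varepsilon\delta/4$. For such $\zeta=(x,v)$ and for $|x'|\le2\rho$, write $h=x'-x-tw$ and define
$$\varphi(\zeta,x')=f(x')-f(x)-\langle v+tz,h\rangle+2r|h|^2-t\langle z,x\rangle+\frac{\varepsilon t}{\delta}|\zeta|^2 .$$
This function is lsc on a closed set, and $\varphi(0,0)=O(t^2)$. From (1.1),
$$\varphi(\zeta,x')\ge-t\,\omega(\xi,\zeta)+\frac{\varepsilon t}{\delta}|\zeta|^2+\frac r2|h|^2-O(t^2),$$
uniformly in $(\zeta,x')$.

Apply the variational principle with $\theta=t^2$, where $t<\varepsilon$. At the resulting point we have $|\zeta|^2\le\delta^2/4+O(t)$ and $|h|^2=O(t)$. For small $t$, therefore, $|\zeta|<\delta$ and $|x'|<2\rho$.

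Varying $x'$ alone, we find
$$v'=v+tz+e-4rj(h)\in\partial f(x')\quad\text{with }|e|\le\varepsilon t .$$

Now vary $\zeta$ alone, within $G$. By (1.1), the term $-f(x)$ is majorized by a differentiable function that agrees with it at the current point and has gradient $(-v,0)$ there. Together with the next three terms of $\varphi$, it contributes the gradient
$$(-v,0)+(v+tz,-h)+(-4rj(h),0)+(-tz,0)=-(4rj(h),h).$$
The last term of $\varphi$ has gradient of norm at most $2\varepsilon t$. Hence $(4rj(h),h)$ lies within $3\varepsilon t$ of $\hat N_G(\zeta)$. Lemma 4.2 now gives
$$4r|h|^2\le2r|h|^2+c\big(\varepsilon t|h|+\varepsilon^2t^2\big),$$
so $|h|\le c\,\varepsilon t$. For $\zeta'=(x',v')$ we have $\zeta'-\zeta-t\xi=(h,\,e-4rj(h))$, and (4.1) follows.

The hypothesis (1.1) holds also around all points of $\operatorname{gph}\partial f$ near $0$, so this argument applies at them too. A general $\xi\in\operatorname{gph}D^*(\partial f)(0\,|\,0)$ is a weak limit of vectors $\xi^\nu$ with $J\xi^\nu\in\hat N_G(\zeta^\nu)$ and $\zeta^\nu\to0$. Each $\xi^\nu$ lies within $1/\nu$ of a quotient $(\zeta_1^\nu-\zeta_0^\nu)/t^\nu$ of points of the graph, with $t^\nu<1/\nu$ and $|\zeta_0^\nu-\zeta^\nu|<1/\nu$. These quotients converge weakly to $\xi$. □

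**Proof of Theorem 1.4(b).** Fix $\xi\in T$. By proto-differentiability, Lemma 3.1 applies to the cone $T$. For $\xi'\in T$, two sides of the triangle $0,\xi,\xi'$ lie in $T$, so
$$\omega(\xi,\xi')\le\kappa|\xi'-\xi|^2 .$$
For arbitrary $\zeta$, take $\xi'$ almost nearest to $\zeta$ and use $d_T(\zeta)\le|\zeta-\xi|$. This gives
$$\omega(\xi,\zeta)\le|\xi|\,d_T(\zeta)+4\kappa|\zeta-\xi|^2 . \tag{4.2}$$

To carry this over to $G_t=t^{-1}G$, we penalize the distance to a finite-dimensional subspace, a device from Ioffe's theory of approximate subdifferentials [17]. Let $S\subset X\times X^*$ be such a subspace, with $\xi\in S$. Distance functions are equi-Lipschitzian, so (1.7) yields numbers $\alpha_t\to0$ with
$$d_T\le\gamma\,d_{G_t}+\alpha_t\quad\text{on the compact set }\{\eta\in S\mid|\eta-\xi|\le2\}.$$

Let $\zeta\in G_t$ with $|\zeta-\xi|\le1$. Applying this inequality at a point of $S$ nearest to $\zeta$, we get $d_T(\zeta)\le(1+\gamma)d_S(\zeta)+\alpha_t$. Put $\beta=(1+\gamma)|\xi|$, which does not depend on $S$. By (4.2), for all such $\zeta$,
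$$\varphi_t(\zeta):=-\omega(\xi,\zeta)+\beta\sqrt{d_S(\zeta)^2+t^2}+5\kappa|\zeta-\xi|^2\ \ge\ \kappa|\zeta-\xi|^2-|\xi|\alpha_t .$$
On the other hand, $\varphi_t\to0$ along points of $G_t$ that converge to $\xi$.

The function $\varphi_t$ is Fréchet differentiable. Indeed, $d_S^2$ is convex and continuous, and at each point it is touched from above by the squared distance to a nearest point of $S$. The square root is nonexpansive and invariant under translations from $S$, so its gradient lies in the unit ball of $S^\perp$.

Apply the variational principle to $\varphi_t$ on $\{\zeta\in G_t\mid|\zeta-\xi|\le1\}$ with $\theta=t$. We obtain points $\zeta_t\to\xi$ and vectors $\sigma_t\in S^\perp$ with $|\sigma_t|\le\beta$ such that
$$\operatorname{dist}\big(J\xi-\sigma_t,\ \hat N_G(t\zeta_t)\big)\to0 .$$

We can now choose inductively an increasing sequence of finite-dimensional subspaces $S^\nu\ni\xi$, points $\zeta^\nu\in G$ and vectors $\sigma^\nu\in(S^\nu)^\perp$ with
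$$|\zeta^\nu|<1/\nu,\qquad|\sigma^\nu|\le\beta,\qquad\operatorname{dist}\big(J\xi-\sigma^\nu,\hat N_G(\zeta^\nu)\big)<1/\nu .$$
In doing so, take $S^{\nu+1}$ large enough that $|\sigma|\le2\,\|\sigma|_{S^{\nu+1}}\|$ for every $\sigma$ in the span of $\sigma^1,\dots,\sigma^\nu$.

By reflexivity, a subsequence of $\sigma^\nu$ converges weakly to some $\bar\sigma$. This limit vanishes on $S^\infty=\bigcup_\nu S^\nu$. It also lies in the closed span of the $\sigma^\nu$, where $|\sigma|\le2\,\|\sigma|_{S^\infty}\|$. Hence $\bar\sigma=0$. Thus $J\xi\in N_G(0)$, which is (1.2). □

It remains to check the hypotheses of (b) in the main cases. Recall that $f$ is twice epi-differentiable at $\bar x$ for $\bar v$ in the sense of Mosco if its second-order difference quotients there Mosco-converge. The limit is denoted by $d^2f(\bar x\,|\,\bar v)$.

**Proposition 4.3.** *On a reflexive Banach space, the hypotheses of Theorem 1.4(b) hold in each of the following cases.*

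(a) *The function $f$ is proper, lsc and convex, and it is twice epi-differentiable at $\bar x$ for $\bar v\in\partial f(\bar x)$ in the sense of Mosco. Then, for all $w$,*
$$\partial\big[\tfrac12d^2f(\bar x\,|\,\bar v)\big](w)\subset D^*(\partial f)(\bar x\,|\,\bar v)(w)\subset D_*(\partial f)(\bar x\,|\,\bar v)(w).$$

(b) *The function $f$ is $C^{1+}$ around $\bar x$, and $\nabla f$ is directionally differentiable at $\bar x$ with respect to the norm of $X^*$.*

**Proof.** Inequality (1.1) is clear in both cases. For fixed $\zeta$, we have $d_{\Gamma_t}(\zeta)=d_{G_t}(\zeta)$ when $t$ is small.

(a) By a theorem of Do [18], the assumption implies that $\partial f$ is proto-differentiable with derivative $\partial[\frac12d^2f(\bar x\,|\,\bar v)]$. In particular, $T$ is maximal monotone. On a reflexive space, the sum of a maximal monotone mapping and a positive multiple of $j$ is surjective [19]. Applied to $T-\zeta$, this gives for each $\zeta$ a point $\eta=\zeta+(h,-4rj(h))$ of $T$.

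Take $\eta_t\in G_t$ with $\eta_t\to\eta$. Lemma 4.1(a), applied with $\zeta+\eta_t-\eta$ in place of $\zeta$, gives
$$d_T(\zeta)\le|\eta-\zeta|\le c\,d_{G_t}(\zeta+\eta_t-\eta).$$
Letting $t\searrow0$ yields (1.7).

(b) The mappings $F_t(x)=\nabla f(tx)/t$ have a common Lipschitz constant $\ell$ on balls that exhaust $X$, and they converge pointwise to a mapping $F$. Hence $\nabla f$ is proto-differentiable with $T=\operatorname{gph}F$, and
$$d_T(x,v)\le|v-F(x)|=\lim_{t\searrow0}|v-F_t(x)|\le(1+\ell)\liminf_{t\searrow0}d_{G_t}(x,v).\qquad\square$$

We do not know whether condition (1.7) can be omitted from Theorem 1.4(b) when $X$ is infinite-dimensional.
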